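# Blind Discrete Denoising: Uniform Universality at the Optimal Rate, and When Two Copies Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A picture with $n$ pixels is to be restored from several copies, each corrupted by its own unknown memoryless channel. Nötzel and Winter gave an asymptotically optimal pixel-by-pixel denoiser for three or more invertible channels, and conjectured that optimality can be reached uniformly over all pictures. We prove this conjecture with a finite-length bound, which also holds against sliding-window denoisers that know the channels. For fixed alphabets the excess distortion is $O(\kappa_1\kappa_2\kappa_3/\sqrt n)$, where the $\kappa_j$ are the three smallest condition numbers of the channels. The algorithm does not know these numbers, and the order is minimax optimal for the pixel-by-pixel benchmark. We also determine when the third copy can be dropped. For a stationary ergodic source and Hamming distortion, two copies suffice for Bayes optimal denoising if and only if different colours have differently distributed surroundings.

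## I. Introduction

Suppose that an archive holds $K$ noisy reproductions of a picture whose original is lost. The original had $n$ pixels, with colours in an alphabet $\mathcal X$ of size $L\ge2$. Each reproduction went through its own memoryless channel. The channels are unknown, so the picture can at best be restored up to a renaming of the colours.

Nötzel and Winter [1] proposed to fit a colour distribution and $K$ channels to the observed statistics, and then to decode as if the fit were correct. For three or more invertible channels, they compared this procedure with the best pixel-by-pixel decoder that knows the channels. They obtained convergence uniformly over pictures for binary symmetric channels, and conjectured that uniformity is possible in general. The obstacle is that a picture may use a colour rarely or not at all.

**Example 1.** Let $\mathcal X=\{0,1,2\}$, and let the picture consist of equally many zeros and ones. Each of three channels exchanges $0$ and $1$ with probability $2/5$ and leaves $2$ alone. These channels are invertible. Majority vote is the best pixel-by-pixel rule, with error probability $0.352$.

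The same output distribution arises if the colours have frequencies $(1/4,1/2,1/4)$ and the channels treat colour $2$ exactly like colour $0$. On $\{0,1\}^3$, the best decoder for this second model answers $1$ unless it sees $000$. Its error probability on the true picture is $0.424$. Thus even an exact fit can give a bad decoder. The second model is a limit of models with invertible channels, so requiring invertibility does not remove the problem.

We resolve this by penalizing ill-conditioned fits. We also treat the noisy neighbourhood of a pixel as one more copy of that pixel. This lowers the distortion below the pixel-by-pixel benchmark whenever a sliding window can do so, and it can replace the third copy.

Formally, the original is an arbitrary string $x^n\in\mathcal X^n$. Copy $j$ takes values in a finite alphabet $\mathcal Y_j$, and the observations $(Y_{ij})$ have the law

$$\mathbb P(\mathbf y\,|\,x^n)=\prod_{i=1}^n\prod_{j=1}^K w_j(y_{ij}|x_i).$$

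An algorithm maps the observations to an estimate $\hat x^n$. It knows the alphabets and the distortion measure, but not the channels $\mathbf W=(W_1,\dots,W_K)$.

## II. Related work

The DUDE of Weissman et al. [2] competes with all sliding-window denoisers when the channel is known. Gemelos, Sigurjónsson and Weissman [3] treat channel uncertainty with a worst-case criterion. Frey, Manton and Zhu [4] characterize when the Bayes optimum is attainable without channel knowledge, for countable families of i.i.d. models. For continuous families and bounded losses, their bound on the excess distortion need not tend to zero.

The closest work is [1]. Its main theorem gives no rate. It is stated for every colour distribution, but the proof uses uniqueness of the fit, which requires every colour to have positive frequency. A remark there suggests running the DUDE with estimated channels.

Uniqueness of the fit goes back to Kruskal [5]. See [6] for the case of two injective factors and a third with pairwise independent columns, and [7] for latent class models. Quantitative versions such as [8], [9], [10] deteriorate as the smallest class frequency tends to zero, so they do not give uniformity. Auddy and Yuan [11] prove perturbation bounds for nearly orthogonally decomposable tensors. Evert and De Lathauwer [12] obtain perturbation bounds by inverting two factors of a decomposition. Our Lemma 12 follows that tradition. It takes one inverse from each of the two decompositions being compared, which yields a total variation bound independent of the frequencies and the dimensions.

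Using neighbours as additional views is standard for hidden Markov models [7], and is related to the use of instruments in misclassification problems [13]. For hidden Markov models, see [14] for minimax estimation near non-identifiability and [15] for the clustering risk of plug-in rules. We make no Markov assumption. Our measure of fit is due to Yatracos [16], and the lower bounds use the methods of Le Cam and Assouad [17].

## III. Definitions

### A. Notation

For vectors and signed measures, $\|\cdot\|$ is the $\ell_1$ norm. For matrices it is the induced operator norm, which is multiplicative under tensor products. A channel $W$ is the matrix with columns $w(\cdot|x)$. The letter $\tau$ ranges over the permutations of $\mathcal X$, and $t_+=\max\{t,0\}$.

**Definition 2 (Condition number).** Let $\kappa(W)$ be the least norm of a matrix $G$ with $GW=I$ whose columns sum to one, and let $\kappa(W)=\infty$ if there is no such matrix. For $K\ge3$, let $\Gamma(\mathbf W)$ be the product of the three smallest of $\kappa(W_1),\dots,\kappa(W_K)$.

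The function $\kappa\ge1$ is lower semicontinuous. It is finite exactly when $W$ has full column rank, and it equals $\|W^{-1}\|$ for an invertible square matrix. Applying $G$ to a difference of two columns gives

$$\|w(\cdot|x)-w(\cdot|x')\|\ge 2/\kappa(W)\qquad(x\ne x').\tag{1}$$

Write $Y_i=(Y_{i1},\dots,Y_{iK})\in\mathcal Y:=\mathcal Y_1\times\dots\times\mathcal Y_K$, and fix a window radius $k\ge0$. The *context* of pixel $i$ is

$$Y_{i0}:=(Y_{i-k},\dots,Y_{i-1},Y_{i+1},\dots,Y_{i+k})\in\mathcal Y_0:=\mathcal Y^{2k},$$

where entries outside the picture are replaced by a fixed letter. For $k=0$ the context is constant. Put $Z_i=(Y_{i0},Y_i)\in\mathcal Z:=\mathcal Y_0\times\mathcal Y$, and

$$M:=\sum_{j=0}^K|\mathcal Y_j|,\qquad \varepsilon_n:=\sqrt{\frac{(2k+1)LM\ln(KL)}{n}}.$$

A *system* $Q=(r,V_0,\dots,V_K)$ consists of a distribution $r$ on $\mathcal X$ and channels $V_j$ from $\mathcal X$ to $\mathcal Y_j$. Its joint law is $Q(x,z)=r(x)\prod_{j=0}^Kv_j(z_j|x)$, and its output law $q_Q$ is the marginal on $\mathcal Z$. We set $\Gamma(Q)=\Gamma(V_1,\dots,V_K)$ and

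$$\operatorname{dist}(P,Q):=\min_\tau\sum_{x,z}|P(x,z)-Q(\tau(x),z)|.$$

The *true system* is $P=(p,W_0,W_1,\dots,W_K)$. Here $p$ is the type of $x^n$, and $w_0(\cdot|x)$ is the average law of $Y_{i0}$ over the pixels with $x_i=x$, chosen arbitrarily if there are none. For a fixed picture, $Y_{i0}$ is independent of $Y_i$. Therefore

$$P(x,z)=\frac1n\sum_{i:\,x_i=x}\mathbb P(Z_i=z).\tag{2}$$

Let $\mathcal A$ be the family of sets $\{z:q_Q(z)>q_{Q'}(z)\}$, where $Q,Q'$ range over all systems. Put $\|\mu\|_{\mathcal A}=\max_{A\in\mathcal A}|\mu(A)|$. Then

$$\|q_Q-q_{Q'}\|=2\|q_Q-q_{Q'}\|_{\mathcal A}.\tag{3}$$

### B. Definition of resolution

Fix a distortion measure $d:\mathcal X\times\mathcal X\to[0,1]$. Following [1], an estimate is judged by

$$\Lambda:=\min_\tau\frac1n\sum_{i=1}^nd(\tau(x_i),\hat x_i).$$

**Definition 3 (Minimal clairvoyant ambiguous distortion).** For a system $Q$ and a map $f:\mathcal Z\to\mathcal X$, let

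$$D_Q(f):=\min_\tau\sum_{x,z}Q(x,z)\,d(\tau(x),f(z)),\qquad d_{\rm MCA}(Q):=\min_fD_Q(f).$$

The *MCA decoder* of $Q$ fixes an optimal $\tau$ and maps $z$ to the first letter $a$ minimizing $\sum_xQ(x,z)d(\tau(x),a)$. For the true system we write $d_k(x^n,\mathbf W):=d_{\rm MCA}(P)$, or just $d_k$.

By (2), $d_k$ is the least expected distortion of a sliding-window rule of radius $k$ chosen with knowledge of the picture and the channels. It is nonincreasing in $k$. The number $d_0=:d_{\rm MCA}(p,\mathbf W)$ is continuous and concave in $p$, and is the benchmark of [1]. We apply $\tau$ to the original colour, to match $\Lambda$. This agrees with the formula in [1] for Hamming distortion and is never larger.

**Definition 4 (Resolution and uniformity).** The *resolution* $\mathcal R(p,\mathbf W)$ is the infimum of all $D$ for which some algorithm has $\mathbb P(\Lambda>D)\to0$ along every sequence of pictures whose types tend to $p$. An algorithm is *uniformly universal* on a class of channels if, for every $\mathbf W$ in the class and every $t>0$,

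$$\max_{x^n}\ \mathbb P\big(\Lambda>d_0(x^n,\mathbf W)+t\big)\longrightarrow0.$$

The conjecture of [1] is that such an algorithm exists for $K\ge3$ invertible channels.

## IV. Main results

Throughout, $C_0$ denotes an absolute constant.

### A. A uniformly universal algorithm

**Theorem 5.** Let $K\ge3$ and $k\ge0$. For every $\mathbf W$ with $\Gamma(\mathbf W)<\infty$, every $n$ and every $x^n$, Algorithm 1 with the penalty $g=\Gamma^{1/3}$ satisfies

$$\mathbb E\big(\Lambda-d_k(x^n,\mathbf W)\big)_+\le C_0\,\Gamma(\mathbf W)\,\varepsilon_n.\tag{4}$$

In particular, it is uniformly universal on these channels, and $\mathcal R(p,\mathbf W)=d_{\rm MCA}(p,\mathbf W)$ for every $p$.

**Algorithm 1 (Penalized denoiser).** The parameters are a radius $k$ and a lower semicontinuous penalty $g\ge1$ on systems.

1. Form $Z_1,\dots,Z_n$ and their empirical distribution $\hat q$.
2. Find a system $\hat P$ minimizing $g(Q)\,\big(\|q_Q-\hat q\|_{\mathcal A}+\varepsilon_n\big)$.
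3. Compute the MCA decoder $\hat f$ of $\hat P$.
4. Return $\hat x_i=\hat f(Z_i)$ for $i=1,\dots,n$.

The minimum in step 2 exists by compactness.

**Remark 6.** The same proof covers square windows in two-dimensional pictures. One enlarges $\mathcal Y_0$ accordingly and replaces $2k+1$ by $(2k+1)^2$ in $\varepsilon_n$.

The algorithm rests on the following inequality.

**Theorem 7.** Any two systems with $\Gamma(Q)\le\Gamma(P)<\infty$ satisfy

$$\operatorname{dist}(P,Q)\le27\,\Gamma(P)^{2/3}\,\Gamma(Q)^{1/3}\,\|q_P-q_Q\|.$$

The bound involves neither the colour frequencies, nor the alphabet sizes, nor $K$. Example 1 shows that a condition on only one of the two systems would not suffice. The factor $\Gamma(Q)^{1/3}$ is what lets the algorithm adapt to the unknown conditioning with no logarithmic loss.

For the converse, take Hamming distortion and $\mathcal Y_j=\mathcal X$, and define the minimax regret

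$$R_n(\kappa_1,\dots,\kappa_K):=\inf_{\text{algorithms}}\ \sup_{\mathbf W:\ \kappa(W_j)\le\kappa_j}\ \max_{x^n}\big(\mathbb E\Lambda-d_0(x^n,\mathbf W)\big).$$

**Theorem 8.**

(a) For $K\ge3$ and $L\ge3$ there are $c,\kappa_0,n_0>0$, depending only on $K$ and $L$, such that for $n\ge n_0$ and $\kappa_0\le\kappa_1\le\dots\le\kappa_K<\infty$,

$$R_n(\kappa_1,\dots,\kappa_K)\ge c\,\min\Big\{1,\frac{\kappa_1\kappa_2\kappa_3}{\sqrt n}\Big\}.$$

For $L=2$ the same holds if in addition $\sqrt n\ge\kappa_1^2\kappa_2\kappa_3$.

(b) There are absolute constants $c,L_0>0$ such that $R_n(3,3,3)\ge cL/\sqrt n$ whenever $L\ge L_0$ and $n\ge L^2$.

For fixed $K$ and $L$, part (a) matches (4) up to a constant factor. For three copies with bounded condition numbers and $k=0$, the bound (4) is $O(L\sqrt{\ln L/n})$, so part (b) matches it up to a factor $\sqrt{\ln L}$.

### B. Denoising from two copies

Let $\lambda_k(x^n,\mathbf W)\in[1,\infty]$ be the least $\lambda\ge1$ such that the distributions

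$$w_0(\cdot|x)\otimes w_3(\cdot|x)\otimes\dots\otimes w_K(\cdot|x),\qquad p(x)>0,$$

are pairwise at distance at least $2/\lambda$. For $K=2$ only the context channel $W_0$ appears. It need not have full rank.

**Theorem 9.** Let $K\ge2$, and let $\kappa_j=\kappa(W_j)$ be finite for $j=1,2$. For every $k$, $n$ and $x^n$, Algorithm 1 with the penalty $g(Q)=\kappa(V_1)\kappa(V_2)$ satisfies

$$\mathbb E\big(\Lambda-d_k(x^n,\mathbf W)\big)_+\le C_0\,\lambda_k(x^n,\mathbf W)\,\kappa_1\kappa_2\min\{\kappa_1,\kappa_2\}\,\varepsilon_n.$$

Now let the picture be drawn from a stationary source $(X_i)_{i\in\mathbb Z}$. A denoiser that knows the source and the channels can asymptotically reduce $\mathbb E\,n^{-1}\sum_id(X_i,\hat x_i)$ to

$$\mathbb D:=\mathbb E\min_a\mathbb E\big[d(X_0,a)\,\big|\,(Y_i)_{i\in\mathbb Z}\big]$$

and no further [2]. Call an algorithm *Bayes optimal* if $\limsup_n\mathbb E\Lambda\le\mathbb D$. Say that the source *separates colours* if the conditional laws of $(X_i)_{i\ne0}$ given $X_0=x$ are pairwise different, over the colours $x$ of positive probability.

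**Theorem 10.** Use the radius $k_n=\lfloor\ln n/(4\ln|\mathcal Y|)\rfloor$.

(a) If $\Gamma(\mathbf W)<\infty$, the algorithm of Theorem 5 is Bayes optimal for every stationary source.

(b) If $K=2$ and both channels have full column rank, the algorithm of Theorem 9 is Bayes optimal for every stationary ergodic source that separates colours.

(c) If a stationary ergodic source does not separate colours, then under Hamming distortion no algorithm is Bayes optimal for all pairs of invertible channels, even if it knows the source.

A stationary binary source fails to separate colours only if it is i.i.d. So two copies suffice for every stationary ergodic binary source with memory.

## V. Proofs

**Proof of Theorem 5.** Let $P$ be the true system. Put $g=g(P)$, $\hat g=g(\hat P)$, and

$$U=1+\|q_P-\hat q\|_{\mathcal A}/\varepsilon_n,\qquad \hat U=1+\|q_{\hat P}-\hat q\|_{\mathcal A}/\varepsilon_n.$$

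The choice of $\hat P$ and identity (3) give

$$\hat g\hat U\le gU,\qquad\|q_P-q_{\hat P}\|\le2\varepsilon_n(U+\hat U).\tag{5}$$

By Theorem 7,

$$\operatorname{dist}(P,\hat P)\le54\,\varepsilon_n\,g\hat g\max\{g,\hat g\}\,(U+\hat U).$$

If $\hat g\le g$, then $\hat g(U+\hat U)\le2gU$. If $\hat g>g$, then (5) gives $\hat U\le U$ and $\hat g\le gU$. In both cases

$$\operatorname{dist}(P,\hat P)\le108\,\Gamma(\mathbf W)\,\varepsilon_nU^3.\tag{6}$$

Since $d$ takes values in $[0,1]$, we have $|D_P(f)-D_{\hat P}(f)|\le\frac12\operatorname{dist}(P,\hat P)$ for every $f$. As $\hat f$ minimizes $D_{\hat P}$, it follows that $D_P(\hat f)\le d_k+\operatorname{dist}(P,\hat P)$. Define

$$\xi:=\max_{\tau,f}\Big|\frac1n\sum_id(\tau(x_i),f(Z_i))-\sum_{x,z}P(x,z)d(\tau(x),f(z))\Big|,$$

where $f$ ranges over the MCA decoders of all systems. Then

$$\Lambda\le d_k+\operatorname{dist}(P,\hat P)+\xi.\tag{7}$$

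Lemma 11 below shows that $\mathbb EU^3=O(1)$ and $\mathbb E\xi=O(\varepsilon_n)$. Together with (6) and (7), this proves (4).

Markov's inequality and $d_k\le d_0$ give uniform universality. Continuity of $d_{\rm MCA}$ in $p$ then gives $\mathcal R\le d_{\rm MCA}$. Conversely, suppose an algorithm achieves $D$ in Definition 4. The types of an i.i.d. source with law $p$ converge to $p$ almost surely, so $\limsup\mathbb E\Lambda\le D$ for that source by dominated convergence. Lemma 13 in the appendix gives $D\ge d_{\rm MCA}(p,\mathbf W)$. ∎

**Lemma 11.** With absolute implied constants, $\mathbb EU^3=O(1)$ and $\mathbb E\xi=O(\varepsilon_n)$.

*Proof.* We use two standard facts.

- A list of $m\ge v$ real polynomials of degree at most $b$ in $v$ variables has at most $(8ebm/v)^v$ sign patterns in $\{-,0,+\}^m$. This is Warren's bound in the form given in [18].
- Let $\zeta_1,\dots,\zeta_m$ be independent, and let $\mathcal S$ have VC dimension at most $h$, where $h\ge1$. Then $\sup_{S\in\mathcal S}|\sum_i(1_S(\zeta_i)-\mathbb P(\zeta_i\in S))|$ has expectation $O(\sqrt{hm})$. The proof by symmetrization and chaining [19, Sec. 8.3] does not use identical distribution. By the bounded differences inequality, the $L^3$ norm is also $O(\sqrt{hm})$.

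Let $\tilde P$ be the empirical law of the pairs $(x_i,Z_i)$. Its mean is $P$, by (2). Within each residue class of $i$ modulo $2k+1$, these pairs are independent. Apply the second fact to each class, add the results, and use the Cauchy–Schwarz inequality on the class sizes. This gives

$$\Big(\mathbb E\sup_{S\in\mathcal S}|\tilde P(S)-P(S)|^3\Big)^{1/3}=O\Big(\sqrt{(2k+1)h/n}\Big).\tag{8}$$

Consider the class $\{\mathcal X\times A:A\in\mathcal A\}$. For fixed $s\in[0,1]$, consider also the class $\mathcal S_s$ of sets $\{(x,z):d(\tau(x),f(z))>s\}$, with $\tau$ arbitrary and $f$ an MCA decoder. After relabelling its system $Q$, such an $f$ is determined at $z$ by the signs of the numbers $\sum_xQ(x,z)(d(x,a)-d(x,a'))$.

For either class, the trace of a set on $m$ given points is therefore determined by $\tau$ and the signs of at most $mL^2$ polynomials. These have degree at most $K+2$ in $v=2L(M+1)$ variables. If $m\ge v$ points are shattered, then

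$$2^m\le L!\,\big(8e(K+2)L^2m/v\big)^v.$$

Since $L!\le L^v$, this forces $m=O(v\ln(KL))$. Hence the right side of (8) is $O(\varepsilon_n)$ for all these classes. The first class gives the claim about $U$. The claim about $\xi$ follows from $\xi\le\int_0^1\sup_{S\in\mathcal S_s}|\tilde P(S)-P(S)|\,ds$. ∎

The next lemma concerns systems whose channels have been grouped into three blocks.

**Lemma 12.** Let $P=(p,A,B,C)$ and $Q=(r,A',B',C')$, and denote the columns of these channels by $a_x,b_x,c_x$ and $a'_u,b'_u,c'_u$. Let $\kappa(A)$ and $\kappa(B')$ be finite. Suppose that $1\le\lambda<\infty$ and that $\|c_x-c_{x'}\|\ge2/\lambda$ for distinct $x,x'$ in the support of $p$. Put

$$\eta:=\kappa(A)\,\kappa(B')\,\lambda\,\|q_P-q_Q\|.$$

(i) If the columns of $C'$ are pairwise at distance at least $2/\lambda$, then $\operatorname{dist}(P,Q)\le27\eta$.

(ii) If $\kappa(A')<\infty$, then $\operatorname{dist}(P,Q)\le47\kappa(A')\eta$.

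*Proof.* Let $G$ and $H$ be optimal left inverses of $A$ and $B'$ as in Definition 2. Set

$$S_{xu}=p(x)(Hb_x)_u,\qquad T_{xu}=r(u)(Ga'_u)_x.$$

The columns of $G$ sum to one, so $\sum_xT_{xu}=r(u)$. Apply each of $G\otimes H\otimes I$, $G\otimes I\otimes I$ and $I\otimes H\otimes\mathbf 1^{\mathsf T}$ to $q_P-q_Q$. This yields

$$\sum_{x,u}\|S_{xu}c_x-T_{xu}c'_u\|\le\eta/\lambda,\tag{9}$$

$$\sum_x\Big\|p(x)\,b_x\otimes c_x-\sum_uT_{xu}\,b'_u\otimes c'_u\Big\|\le\eta,\tag{10}$$

$$\sum_u\Big\|\sum_xS_{xu}a_x-r(u)a'_u\Big\|\le\eta.\tag{11}$$

Since $c_x$ and $c'_u$ are probability vectors, (9) implies

$$\sum_{x,u}|S_{xu}-T_{xu}|\le\eta/\lambda,\qquad\sum_{x,u}|S_{xu}|\,\|c_x-c'_u\|\le2\eta/\lambda.\tag{12}$$

Call $(x,u)$ *close* if $p(x)>0$ and $\|c_x-c'_u\|<1/\lambda$. Each $u$ belongs to at most one close pair. Let $\pi(u)$ be its partner, or an arbitrary letter if it has none. We have $S_{xu}=0$ whenever $p(x)=0$. So by (12), the sum of $|S_{xu}|$ over the pairs that are not close is at most $2\eta$, and

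$$\sum_{(x,u)\text{ not close}}|T_{xu}|\le3\eta.\tag{13}$$

Let $R_{xu}=r(u)$ if $x=\pi(u)$, and $R_{xu}=0$ otherwise. The arrays $R$ and $T$ have the same column sums. Thus (13) and (12) give

$$\sum_{x,u}|T_{xu}-R_{xu}|\le6\eta,\qquad\sum_{x,u}|S_{xu}-R_{xu}|\le7\eta.\tag{14}$$

Substituting into (11), we obtain

$$\sum_ur(u)\,\|a_{\pi(u)}-a'_u\|\le8\eta.\tag{15}$$

Next we choose a set $\mathcal U$ on which $\pi$ is injective, and bound the remaining mass $\rho:=r(\mathcal X\setminus\mathcal U)$.

- In case (i), let $\mathcal U$ consist of the letters that have a partner. Injectivity follows from the hypothesis on $C'$, and (13) gives $\rho\le3\eta$.
- In case (ii), let $\mathcal U=\{u:\|a_{\pi(u)}-a'_u\|<1/\kappa(A')\}$. Injectivity follows from (1), and (15) gives $\rho\le8\kappa(A')\eta$.

Relabel $Q$ so that $\pi(u)=u$ on $\mathcal U$. The entries of $R-\operatorname{diag}(r)$ then have absolute sum at most $2\rho$. From (10), (14) and (15),

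$$\sum_x\|p(x)\,b_x\otimes c_x-r(x)\,b'_x\otimes c'_x\|\le7\eta+2\rho,\qquad\sum_xr(x)\|a_x-a'_x\|\le8\eta+2\rho.$$

Finally,

$$P(x,\cdot)-Q(x,\cdot)=a_x\otimes\big(p(x)\,b_x\otimes c_x-r(x)\,b'_x\otimes c'_x\big)+r(x)(a_x-a'_x)\otimes b'_x\otimes c'_x.$$

Hence $\operatorname{dist}(P,Q)\le15\eta+4\rho$, and both claims follow. ∎

**Proof of Theorem 7.** Denote the channels of $P$ and $Q$ by $W_j$ and $V_j$. Let $J$ and $J'$ be triples of copies attaining $\Gamma(P)$ and $\Gamma(Q)$. Choose a bijection $j\mapsto j'$ from $J$ to $J'$ that fixes $J\cap J'$ pointwise. Put $\theta_j=\kappa(V_{j'})/\kappa(W_j)$. The product of these three ratios is $\theta:=\Gamma(Q)/\Gamma(P)\le1$.

Name the elements of $J$ so that $\theta_j\le\theta_l\le\theta_i$. Then $i\ne j'$, and neither $l$ nor $l'$ lies in $\{i,j'\}$. Take copy $i$ as the first block, copy $j'$ as the second, and all other channels, including the context, as the third. Marginalization contracts $\ell_1$ distances. So by (1), Lemma 12(i) applies with $\lambda=\max\{\kappa(W_l),\kappa(V_{l'})\}$, and

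$$\kappa(W_i)\,\kappa(V_{j'})\,\lambda=\Gamma(P)\,\theta_j\max\{1,\theta_l\}.$$

If $\theta_l\le1$, we use $\theta_j\le\theta^{1/3}$. Otherwise $\theta_i>1$, and $\theta_j\theta_l\le\theta\le\theta^{1/3}$. In both cases the displayed quantity is at most $\Gamma(P)^{2/3}\Gamma(Q)^{1/3}$. ∎

Theorem 8 is proved in the appendix.

**Proof of Theorem 9.** Assume $\lambda_k<\infty$ and, by symmetry, $\kappa_1\le\kappa_2$. Inequalities (5) and (7) hold for any penalty. Apply Lemma 12(ii) to $P$ and $\hat P$, with copy 1, copy 2 and the remaining channels as the three blocks. Since $\hat g=\kappa(A')\kappa(B')$,

$$\operatorname{dist}(P,\hat P)\le94\,\kappa_1\lambda_k\,\varepsilon_n\,\hat g\,(U+\hat U)\le188\,\kappa_1\lambda_k\,\varepsilon_n\,g\,U^2.$$

The last step uses $\hat g\le\hat g\hat U\le gU$. As $g=\kappa_1\kappa_2$, the claim follows from (7) and Lemma 11. ∎

**Proof of Theorem 10.** We have $k_n\to\infty$. Also $|\mathcal Y_0|\le\sqrt n$, so $\varepsilon_n\to0$. Define $\mathbb D_k$ like $\mathbb D$, but conditioning only on $Y_{-k},\dots,Y_k$. For fixed $k$ and large $n$, using the rule that attains $\mathbb D_k$ shows

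$$\mathbb E\,d_{k_n}(X^n,\mathbf W)\le\mathbb E\,d_k(X^n,\mathbf W)\le\mathbb D_k+2k/n.$$

Martingale convergence gives $\mathbb D_k\to\mathbb D$. For (a) and (b) it therefore suffices to show that $\mathbb E(\Lambda-d_{k_n})_+\to0$.

(a) Apply Theorem 5 conditionally on $X^n$.

(b) Since the source separates colours, there is a finite $k$ for which the laws of $(X_i)_{0<|i|\le k}$ given $X_0=x$ are pairwise different. The joint channel from $\mathcal X$ to $\mathcal Y$ has full column rank, and so does its $2k$-fold tensor power. The laws of the noisy contexts given $X_0=x$ are therefore pairwise different too.

By the ergodic theorem, the columns $w_0(\cdot|x)$ for radius $k$ converge almost surely to these laws. Hence $\lambda_k(X^n,\mathbf W)$ has a finite limit almost surely. For large $n$ we have $\lambda_{k_n}\le\lambda_k$, because a shorter context is a marginal of a longer one. Theorem 9 now gives $\mathbb E[(\Lambda-d_{k_n})_+\,|\,X^n]\to0$ almost surely, and dominated convergence applies.

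(c) Let $p$ be the law of $X_0$, and let $x\ne x'$ be colours of positive probability whose surroundings have the same law. Let $N$ be the channel that redraws $x$ and $x'$ from $p$ conditioned on $\{x,x'\}$ and fixes all other colours. Since $N^2=N$, the channel $W=(I+N)/2$ has inverse $2I-N$. It also satisfies $p(a)w(b|a)=p(b)w(a|b)$.

Consider words over the support of $p$. By stationarity and the choice of $x,x'$, the ratio $\mathbb P(X^n=u)/\prod_ip(u_i)$ does not change when an occurrence of $x$ in $u$ is replaced by $x'$. The channel $W$ only makes such replacements and their reverses. Therefore

$$\mathbb P(X^n=u)\prod_iw(v_i|u_i)=\mathbb P(X^n=v)\prod_iw(u_i|v_i).$$

So the channel pairs $(I,W)$ and $(W,I)$ produce observations with the same law. Both have $\mathbb D=0$. The original is the first copy in one case and the second copy in the other.

By the triangle inequality, the two values of $\Lambda$ on any given observation add up to at least $\min_\tau n^{-1}|\{i:\tau(Y_{i1})\ne Y_{i2}\}|$. This is at least the smaller of the frequencies of the pairs $(x,x)$ and $(x,x')$ among the $Y_i$. Both frequencies have positive limits almost surely. Thus $\mathbb E\Lambda$ cannot tend to zero for both channel pairs. ∎

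## VI. Conclusions

Three copies through unknown channels of full column rank let a single algorithm match the best informed sliding-window denoiser on every picture. This proves the conjecture of [1]. For the pixel-by-pixel benchmark and fixed alphabets, the dependence on the length and on the condition numbers is optimal. For stationary ergodic sources, the third copy is needed exactly when two colours cannot be told apart by their surroundings.

We have not determined the optimal joint dependence on $L$, $k$ and $\Gamma$, nor whether the factor $\min\{\kappa_1,\kappa_2\}$ in Theorem 9 is necessary. Step 2 of Algorithm 1 is a nonconvex optimization, as is the fit in [1], and we make no claim of efficiency for large alphabets.

## Appendix A: Additional Proofs

Here $k=0$ and $\delta_n:=\sqrt{\ln(L!)/(2n)}$. We use Hoeffding's maximal inequality in the following form. Suppose each of $L!$ random variables is a centred sum of independent terms, the $i$th term lying in an interval of length $\ell_i$. Then their maximum has expectation at most $(\frac12\ln(L!)\sum_i\ell_i^2)^{1/2}$.

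**Lemma 13.** Let $X^n$ be i.i.d. with law $p$, and let $P=(p,\mathbf W)$. Every algorithm satisfies $\mathbb E\Lambda\ge d_{\rm MCA}(p,\mathbf W)-2\delta_n$. For Hamming distortion, its largest regret over individual pictures satisfies

$$\max_{x^n}\big(\mathbb E[\Lambda\,|\,x^n]-d_0(x^n,\mathbf W)\big)\ge\mathbb E\operatorname{ex}_P-\delta_n,$$

where

$$\operatorname{ex}_P:=\min_\tau\frac1n\sum_i\Big(\max_xP(x|Y_i)-P(\tau(\hat x_i)|Y_i)\Big).$$

*Proof.* Given the observations, $\hat x^n$ is fixed and the $X_i$ are independent. The maximal inequality gives

$$\mathbb E\Lambda\ge\mathbb E\min_\tau\frac1n\sum_i\sum_xP(x|Y_i)\,d(\tau(x),\hat x_i)-\delta_n.$$

For the first claim, bound each inner sum below by its minimum over $\hat x_i$, which depends only on $\tau$ and $Y_i$. Then apply the maximal inequality again.

For Hamming distortion, the right side equals $d_{\rm MCA}(p,\mathbf W)+\mathbb E\operatorname{ex}_P-\delta_n$. Concavity gives $\mathbb E\,d_0(X^n,\mathbf W)\le d_{\rm MCA}(p,\mathbf W)$, and the second claim follows. ∎

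**Proof of Theorem 8(a).** Put $\Gamma=\kappa_1\kappa_2\kappa_3$ and $\sigma_j=2/\kappa_j$. All constants below depend only on $K$ and $L$, and remain valid when $\kappa_0$ is increased.

*The systems.* For $\alpha\in[0.2,0.8]$ let $t^+=\sqrt{(1-\alpha)/\alpha}$ and $t^-=-1/t^+$. The moments $m_l(\alpha)=\alpha(t^+)^l+(1-\alpha)(t^-)^l$ are smooth in $\alpha$, and $(m_0,m_1,m_2)=(1,0,1)$. Name two colours $+$ and $-$, identified with $\pm1$, and set

$$w_j(y|\pm)=\tfrac12(1+\sigma_jt^\pm y),\qquad y=\pm1.$$

If $L\ge3$, a third colour $0$ is sent to $+,-,0$ with probabilities $\frac14,\frac14,\frac12$. Any further colours are noiseless and unused. The system $P_\alpha$ gives the colours $+,-,0$ the probabilities $s\alpha,\ s(1-\alpha),\ 1-s$. If $L=2$ we take $s=1$. Otherwise $s\in[2^{-K-1},\frac12]$ is chosen below.

If $W_jv=u$, then

$$v_0=2u_0,\qquad v_++v_-=u_++u_--u_0,\qquad t^+v_++t^-v_-=(u_+-u_-)/\sigma_j,$$

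where subscripts denote coordinates, and $u_0=v_0=0$ if $L=2$. Since $t^-<0<t^+$ and $t^+-t^-\ge2$, we have $|v_+|+|v_-|\le|v_++v_-|+|t^+v_++t^-v_-|$. Hence $\kappa(W_j)\le3+1/\sigma_j\le\kappa_j$ once $\kappa_0\ge6$.

*The output laws are close.* Only the probabilities of outputs $y\in\{\pm1\}^K$ depend on $\alpha$. They are bounded below by a constant, and the colours $\pm$ contribute

$$s\,2^{-K}\sum_{J\subseteq\{1,\dots,K\}}m_{|J|}(\alpha)\prod_{j\in J}\sigma_jy_j.$$

Terms with $|J|\le2$ do not depend on $\alpha$. The $\chi^2$ divergence between the output laws at $\alpha_0-h$ and $\alpha_0+h$ is therefore $O(h^2/\Gamma^2)$. Take $h=c_1\min\{1,\Gamma/\sqrt n\}$ with $c_1\le1/20$ small enough. By Pinsker's inequality, the two laws of $n$ observations are then within total variation distance $1/2$.

*The best decoders differ.* We choose $\alpha_0$ and two outputs $y,y'$, each of probability at least a constant $\beta>0$, with two properties. First, their most likely colours agree under $P_{\alpha_0-h}$ and differ under $P_{\alpha_0+h}$. Second, in all four cases the most likely colour exceeds every other in posterior probability by at least $c_2h$. In both constructions $y=(+,\dots,+)$.

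For $L\ge3$, take $\alpha_0=3/4$ and $y'=(0,\dots,0)$. Only colour $0$ can produce $y'$. Put $\psi(\alpha)=\alpha\prod_j(1+\sigma_jt^+)$. For large $\kappa_0$ we have $0.7\le\psi\le1$ and $\psi'\ge\frac12$ on $[0.7,0.8]$. With $s=1/(1+2^K\psi(\alpha_0))$,

$$P_\alpha(+,y)=s2^{-K}\psi(\alpha),\quad P_\alpha(0,y)=s2^{-K}\psi(\alpha_0),\quad P_\alpha(-,y)\le0.3\,s2^{-K}.$$

Both properties follow.

For $L=2$, take $y'=-y$. Let $\ell_y(\alpha)$ and $\ell_{y'}(\alpha)$ be the posterior log-odds of $+$ against $-$. As $\kappa_0\to\infty$, both converge with their derivatives to $\ln(\alpha/(1-\alpha))$. For large $\kappa_0$ their slopes on $[0.4,0.6]$ thus lie in $[3,5]$, and $\ell_y$ has a zero $\alpha_0\in[0.45,0.55]$. Moreover, $\ell_y-\ell_{y'}\ge2\sigma_1(t^+-t^-)\ge4\sigma_1$. The extra assumption on $n$ gives $h\le\sigma_1/2$, so $\ell_{y'}(\alpha_0\pm h)\le-3h$. Again both properties follow.

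*Conclusion.* For large $n$, with probability at least $3/4$ under either system, both $y$ and $y'$ occur at least $\beta n/2$ times. On this event form at least $\beta n/2$ disjoint pairs of pixels, each with one $y$ and one $y'$. A pair with equal estimates contributes at least $c_2h/n$ to $\operatorname{ex}_{P_{\alpha_0+h}}$, whatever the permutation. A pair with different estimates contributes as much to $\operatorname{ex}_{P_{\alpha_0-h}}$. The two quantities thus add up to at least $c_2\beta h/2$.

The minimum of the two observation laws gives this event mass at least $1/4$. So one of the two systems has $\mathbb E\operatorname{ex}\ge c_2\beta h/16$, and Lemma 13 yields

$$R_n\ge c_3\min\{1,\Gamma/\sqrt n\}-\delta_n.$$

Since $\Gamma\ge\kappa_0^3$, the second term is at most half the first when $\kappa_0$ and $n_0$ are large enough. ∎

**Proof of Theorem 8(b).** Let $m=\lfloor L/4\rfloor$ and $\gamma=m/\sqrt n\le\frac14$. Name $2m$ letters $(u,s)$, and call $2m$ other letters *marks* $\langle v,e\rangle$, where $u,v\in\{1,\dots,m\}$ and $s,e=\pm1$. The source is uniform on the letters $(u,s)$.

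Draw $\theta\in\{\pm1\}^{m\times m}$ uniformly, and let $W_j=(I+F_j)/2$, with the channels $F_j$ defined as follows.

- $F_1$ and $F_2$ send $(u,s)$ to $\langle u,+1\rangle$.
- $F_3$ sends $(u,s)$ to $\langle v,e\rangle$ with probability $(1+\gamma se\theta_{uv})/(2m)$.
- Each $F_j$ fixes all other letters.

Since $F_j^2=F_j$, we have $W_j^{-1}=2I-F_j$ and $\kappa(W_j)\le3$. Call the resulting system $P_\theta$.

The first copy always reveals $u$. Consider the pixels with a given $u$ whose third copy is a mark with a given $v$. Let $N_{uv}$ count those for which all three copies are marks. Let $N'_{uv}$ count the others, for which $s$ is revealed. These are disjoint cells of a multinomial distribution that does not depend on $\theta$, and

$$\mathbb EN_{uv}=\frac n{8m^2},\qquad\mathbb EN'_{uv}=\frac{3n}{8m^2},\qquad\mathbb E[N_{uv}N'_{uv}]\le\mathbb EN_{uv}\,\mathbb EN'_{uv}.$$

The likelihood depends on $\theta_{uv}$ only through a factor $1+\gamma se\theta_{uv}$ for each pixel counted by $N'_{uv}$. Hence the entries of $\theta$ are independent given the observations. Let $\pi_{uv}$ be the smaller of the two posterior probabilities of $\theta_{uv}$. Le Cam's inequality $\sum\min\{\mu,\nu\}\ge\frac12(\sum\sqrt{\mu\nu})^2$ gives

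$$\mathbb E[\pi_{uv}\,|\,N_{uv},N'_{uv}]\ge\tfrac14(1-\gamma^2)^{N'_{uv}}\ge\tfrac14(1-\gamma^2N'_{uv}).$$

It follows that $\mathbb E[N_{uv}\pi_{uv}]\ge\frac5{32}\mathbb EN_{uv}$.

At a pixel counted by $N_{uv}$, the most likely letter is $(u,e\theta_{uv})$, and any other answer loses at least $\gamma$ in posterior probability. For fixed $\tau$, let $B^\tau_{uv}$ be $\gamma/n$ times the number of these pixels at which $\tau(\hat x_i)$ is not the most likely letter. Then $\operatorname{ex}_{P_\theta}\ge\min_\tau\sum_{u,v}B^\tau_{uv}$.

Given the observations, the $B^\tau_{uv}$ are independent for each $\tau$ and lie in $[0,\gamma N_{uv}/n]$. Every answer is wrong for at least one value of $\theta_{uv}$, so the conditional mean of $B^\tau_{uv}$ is at least $\gamma N_{uv}\pi_{uv}/n$. Also,

$$\mathbb E\sum_{u,v}\Big(\frac{\gamma N_{uv}}n\Big)^2\le\gamma^2\Big(\frac1{64m^2}+\frac1{8n}\Big)\le\frac1n.$$

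The maximal inequality and Jensen's inequality now give $\mathbb E\operatorname{ex}_{P_\theta}\ge5\gamma/256-\delta_n$, with the expectation also taken over $\theta$. By Lemma 13,

$$R_n(3,3,3)\ge\frac1{\sqrt n}\Big(\frac{5\lfloor L/4\rfloor}{256}-\sqrt{2L\ln L}\Big),$$

which proves the claim for large $L$. ∎
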